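\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Optimal Dividend Policy\\ Under Drawdown and Ratcheting Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A company invests in a Black--Scholes asset and maximizes the expected discounted power utility of its excess dividends until ruin. The excess dividend rate may not drop below a fraction $\alpha$ of its past peak. \citet{ABY} found the value function and the optimal feedback policy when relative risk aversion is below one and Merton's problem is well posed. We give a short, self-contained proof of their theorem. One formula describes the solution in all three dividend regions, which makes concavity immediate and reduces the gradient constraint to the sign of one derivative. A change of variables solves the optimally controlled system explicitly, and transversality then follows from a lognormal moment. The proof covers $0<\alpha\le1$. It also shows that the optimal policy is unique and that it leads to ruin almost surely.
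\end{abstract}

\section{Introduction}

A dividend, once raised, is hard to cut. \citet{ABY}, hereafter ABY, model this by a \emph{drawdown constraint}: the dividend rate in excess of interest must remain above a fixed fraction of its past peak. A higher dividend then brings utility now and a larger obligation later, which may end in bankruptcy. Their main result, Theorem 3.4, solves this problem for power utility. As the ratio of surplus to peak rate grows, the company pays first the minimum rate, then an intermediate rate, and then the peak rate. It raises the peak only to keep the ratio from exceeding a constant $w^*$. The purpose of this paper is to prove that theorem more simply.

Constraints of this kind go back to \citet{Dybvig}, whose investor can never reduce consumption, and to \citet{Arun}, who permits a proportional decline. Duality methods are developed by \citet{Riedel}, \citet{JeonPark}, and \citet{Tanana}. In all of these models the constraint must be financed over the whole horizon, so their results do not cover a problem that ends at ruin. \citet{CLYY} allow ruin and treat a finite-horizon version of ABY's model by parabolic variational inequalities.

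The only earlier proof of ABY's theorem that we know is the original one. We keep its candidate solution and the usual supermartingale verification, and we replace the four steps that carry most of the work.
\begin{enumerate}
\item ABY solve a second-order dual equation on three intervals and join the pieces with six constants. We write one formula in which the dividend rate appears as a parameter. It can be differentiated as if that rate were constant, so nothing has to be pasted, and concavity can be read from the formula.
\item They show that the candidate decreases in the peak rate interval by interval, using five auxiliary functions. We obtain this from the single identity \eqref{eq:sign}.
\item They construct the optimal surplus from Lipschitz estimates and an existence theorem for path-dependent stochastic equations. We solve the equation, obtaining existence and uniqueness from the same computation.
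\item They prove transversality by comparison with Merton's problem. This uses a viscosity comparison theorem, the monotonicity of $w^*$ in $\alpha$, and the limit $\alpha\to0$. We keep $\alpha$ fixed and compute one moment of a geometric Brownian motion.
\end{enumerate}
No result of ABY is assumed. Besides It\^o's formula and elementary martingale theory, we use only Skorokhod's reflection lemma.

Several ingredients have a history. Describing wealth and value through marginal utility, which follows a geometric Brownian motion, is the method of \citet{KLSS}. \citet{Riedel} represents ratcheted consumption as the running maximum of an unconstrained plan, and \eqref{eq:explicit} below has the same form. The sign pattern in \eqref{eq:sign} also appears in the source term of the obstacle problem of \citet[equation (3.14)]{CLYY}.

Section \ref{sec:setup} describes the model. Section \ref{sec:policy} constructs the solution and states the theorem, and Section \ref{sec:prop} records two by-products of the proof. The verification is in Appendix \ref{app}.

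\section{Notation and the problem setup}\label{sec:setup}

Let $W$ be a Brownian motion with its augmented filtration, and let $\mu,\sigma,\delta>0$ and $0<\alpha\le1$. If the company holds the amount $\pi_t$ in the risky asset and pays excess dividends at rate $c_t$, its surplus satisfies
\begin{equation}\label{eq:X}
dX_t=(\mu\pi_t-c_t)\,dt+\sigma\pi_t\,dW_t,\qquad X_0=x\ge0.
\end{equation}
Given an initial peak $z\ge0$, the policy $(\pi,c)$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] $\pi$ is non-negative and progressively measurable, with $\int_0^\infty\pi_t^2\,dt<\infty$ almost surely;
\item[(ii)] $c$ is non-negative, adapted, and right-continuous with left limits;
\item[(iii)] $c_t\ge\alpha\,(z\vee\sup_{0\le s<t}c_s)$ for $t\ge0$.
\end{enumerate}
We use the right-continuous peak $Z_t=z\vee\sup_{0\le s\le t}c_s$, with $Z_{0-}=z$. Condition (iii) then reads $\alpha Z_t\le c_t\le Z_t$. The case $\alpha=1$ is \emph{ratcheting}. With $\tau=\inf\{t\ge0:X_t\le0\}$ the time of ruin, the value function is
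\[
V(x,z)=\sup_{(\pi,c)\text{ admissible}}\E\int_0^\tau e^{-\delta t}u(c_t)\,dt,\qquad u(c)=\frac{c^{1-p}}{1-p}.
\]
We abbreviate
\[
\theta=\frac\mu\sigma,\qquad \kappa=\frac2{\theta^2},\qquad \lambda=\kappa\delta,\qquad m=1+\lambda,\qquad \rho=pm-1.
\]
Throughout, as in ABY, we assume
\begin{equation}\label{eq:p}
\frac1{1+\kappa\delta}<p<1.
\end{equation}
The left inequality says that $\rho>0$. It is the well-posedness condition of \citet{Merton}.

\section{The optimal dividend policy}\label{sec:policy}

We parametrize the solution by the scaled marginal value $y=z^pV_x$. Given $y>0$, the expression $u(c)-yc$ is maximized over $c\in[\alpha,1]$ at
\[
\hat c=\hat c(y)=\alpha\vee\big(y^{-1/p}\wedge1\big).
\]
Three further functions of $y$, called $F$, $P$, and $w$, will give the value, the investment, and the surplus.

\subsection{Solving the free-boundary problem without pasting}

We first locate the free boundaries. Put
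\[
A(y)=\ln y+\frac1y-1,\qquad B(y)=1-my^\lambda+\lambda y^m.
\]
The system below is ABY's (3.17), with its second equation multiplied by $\delta m\alpha^\rho$. The proof condenses their monotonicity argument.

\begin{lemma}\label{lem:system}
Exactly one pair $(y^*,\eta^*)\in(0,1)\times(1,\infty)$ solves
\begin{equation}\label{eq:system}
A(y)=\alpha\Big(\ln\eta+\frac1{(1-p)\eta}-1-p\Big),\qquad
\alpha^\rho B(y)+\rho\,\eta^\lambda\Big(\lambda\eta-\frac m{1-p}\Big)=1.
\end{equation}
\end{lemma}

\begin{proof}
Both $A'$ and $B'$ have the sign of $y-1$. Thus, on $(0,1)$, $A$ decreases from $\infty$ to $0$ and $B$ decreases from $1$ to $0$. If $\eta\le\frac1{1-p}$, the left side of the second equation is therefore below $1$.

For $\eta\ge\frac1{1-p}$, both functions of $\eta$ in \eqref{eq:system} increase, because their derivatives have the sign of $\eta-\frac1{1-p}$. The first starts at $\alpha(-\ln(1-p)-p)>0$, so the first equation defines a continuous decreasing function $y(\eta)\in(0,1)$. Along this curve, the left side of the second equation increases strictly and continuously from below $1$ to $\infty$.
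\end{proof}

Define
\begin{equation}\label{eq:constants}
y_0=\eta^*\alpha^{-p},\qquad w^*=\frac{\kappa p}\rho\Big(\frac1{y^*}-1+p\Big),\qquad k(c)=\frac{c^{-\rho}-B(y^*)}\rho,
\end{equation}
and, for all $y>0$,
\begin{equation}\label{eq:FPw}
\begin{aligned}
F(y)&=\frac{u(\hat c)}\delta-\frac\kappa m\,y\hat c+\frac{k(\hat c)}{\delta m}\,y^{-\lambda},\\
P(y)&=\frac\kappa m\Big(\hat c+k(\hat c)\,y^{-m}\Big),\\
w(y)&=\frac{P(y)}m+\frac\kappa m\Big(\hat c\,\big(p-\ln(y\hat c^{\,p})\big)+A(y^*)\Big).
\end{aligned}
\end{equation}
Since $\hat c\le1$ and $B(y^*)<1$, we have $k(\hat c)>0$. Hence $P>\kappa\alpha/m>0$.

\begin{proposition}\label{prop:FPw}
We have $P\in C^1(0,\infty)$ and $F,w\in C^2(0,\infty)$, with
\begin{gather}
F'=yw'=-P,\qquad yP'=\kappa\hat c-mP,\label{eq:ode}\\
\lambda F=yP+\kappa\big(u(\hat c)-y\hat c\big).\label{eq:alg}
\end{gather}
At the free boundaries,
\begin{equation}\label{eq:bc}
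F(y_0)=w(y_0)=0,\qquad w(y^*)=pP(y^*)=w^*,\qquad (1-p)F(y^*)=y^*w^*.
\end{equation}
Finally, $(1-p)F<yw$ on $(y^*,y_0)$.
\end{proposition}

\begin{proof}
Replace $\hat c$ in \eqref{eq:FPw} by an independent variable $c$. For fixed $c$, \eqref{eq:ode} and \eqref{eq:alg} hold by inspection. With $\zeta=yc^p$, the partial derivatives in $c$ are
\[
F_c=\frac y{\delta m}\Big(\frac m\zeta-\lambda-\zeta^{-m}\Big),\qquad
P_c=\frac\kappa m\big(1-\zeta^{-m}\big),\qquad
w_c=\frac{P_c-\kappa\ln\zeta}m,
\]
and all three vanish at $\zeta=1$. At any $y\notin\{1,\alpha^{-p}\}$, either $\hat c$ is locally constant or $y\hat c^{\,p}=1$. The dependence of $\hat c$ on $y$ thus contributes nothing, and \eqref{eq:ode} holds there. Since $F,P,w,\hat c$ are continuous, \eqref{eq:ode} extends to the remaining points and gives the stated smoothness.

Next, the definition of $B$ and the second equation of \eqref{eq:system} give, respectively,
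\begin{equation}\label{eq:k}
k(1)=\frac m\rho\Big(\frac1{y^*}-\frac\lambda m\Big)(y^*)^m,\qquad
k(\alpha)=m\alpha\Big(\frac\lambda m-\frac1{(1-p)\eta^*}\Big)y_0^m.
\end{equation}
As $\hat c(y^*)=1$ and $\hat c(y_0)=\alpha$, it follows that
\[
P(y^*)=\frac\kappa\rho\Big(\frac1{y^*}-1+p\Big)=\frac{w^*}p,\qquad
P(y_0)=\kappa\alpha\Big(1-\frac1{(1-p)\eta^*}\Big).
\]
Inserting these values in \eqref{eq:alg} yields $F(y_0)=0$ and $\lambda F(y^*)=\big(1+\frac\rho{1-p}\big)y^*P(y^*)=\frac{\lambda}{1-p}y^*w^*$. Inserting them in the formula for $w$ yields $mw(y^*)=(1+\rho)P(y^*)=mw^*$ and, by the first equation of \eqref{eq:system}, $w(y_0)=0$. This proves \eqref{eq:bc}.

For the last claim, let $G=(1-p)F/y-w$. By \eqref{eq:ode}, $y^{m+1}G'=py^mP-(1-p)y^\lambda F$. Differentiating again and using \eqref{eq:alg}, we find
\begin{equation}\label{eq:sign}
\big(y^{m+1}G'\big)'=\kappa\,y^{\lambda-1}\,\hat c\,\big(y-\hat c^{\,-p}\big).
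\end{equation}
The right side is negative for $y<1$, zero on $[1,\alpha^{-p}]$, and positive beyond. By \eqref{eq:bc}, $G'(y^*)=0$. To the right of $y^*$, therefore, $G'$ starts out negative and has at most one zero, after which it is positive. Since $G(y^*)=G(y_0)=0$, we conclude that $G<0$ on $(y^*,y_0)$.
\end{proof}

\subsection{Obtaining $V$ and the optimal policy}

Because $yw'=-P<-\kappa\alpha/m$, the function $w$ is a decreasing $C^2$ diffeomorphism of $(0,\infty)$ onto $\mathbb R$. It maps $[y^*,y_0]$ onto $[0,w^*]$. Set $w_\alpha=w(\alpha^{-p})$ and $w_1=w(1)$. Then $0<w_\alpha\le w_1<w^*$, and $w_\alpha<w_1$ if $\alpha<1$.

\begin{theorem}[ABY, Theorem 3.4]\label{thm:main}
Assume \eqref{eq:p} and $0<\alpha\le1$. If $z>0$ and $0\le x\le w^*z$, let $y\in[y^*,y_0]$ be the unique solution of $w(y)=x/z$. The value function and the optimal feedback functions are
\begin{equation}\label{eq:inside}
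V(x,z)=z^{1-p}F(y),\qquad \pi^*(x,z)=\frac\mu{\sigma^2}\,zP(y),\qquad c^*(x,z)=z\,\hat c(y).
\end{equation}
If $x>w^*z$, they are
\begin{equation}\label{eq:outside}
V(x,z)=y^*(w^*)^p\,u(x),\qquad \pi^*(x,z)=\frac{\mu x}{\sigma^2p},\qquad c^*(x,z)=\frac x{w^*}.
\end{equation}
More precisely, for $x>0$ the system
\begin{equation}\label{eq:loop}
dX_t=(\mu\pi^*-c^*)(X_t,Z_t)\,dt+\sigma\pi^*(X_t,Z_t)\,dW_t,\qquad Z_t=z\vee\max_{s\le t}\frac{X_s}{w^*},
\end{equation}
with $X_0=x$, has a unique strong solution $(X^*,Z^*)$ up to ruin. The resulting policy is admissible and optimal, and $Z^*$ is its peak dividend rate. Thus the peak is raised to $x/w^*$ at time $0$ if $x>w^*z$, and later only as needed to maintain $X^*\le w^*Z^*$.
\end{theorem}

The proof is in Appendix \ref{app}.

\begin{remark}\label{rem:match}
We check that these are the formulas in ABY's statement. Let $\widehat U=F-yw$. By Proposition \ref{prop:FPw}, $\widehat U'=-w$, $y\widehat U''=P$, and
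\[
y^2\widehat U''+\lambda y\widehat U'-\lambda\widehat U=\kappa\big(y\hat c-u(\hat c)\big),\qquad \widehat U(y_0)=\widehat U'(y_0)=0.
\]
This linear initial-value problem determines their dual function, so that function is $\widehat U$. Hence $y$ solves $-\widehat U'(y)=x/z$. The investment is $\frac\mu{\sigma^2}zy\widehat U''(y)$ in \eqref{eq:inside} and $\frac\mu{\sigma^2}\frac{y^*}{w^*}\widehat U''(y^*)x$ in \eqref{eq:outside}. The dividend rate is $\alpha z$, $y^{-1/p}z$, or $z$ according as $x/z$ lies in $[0,w_\alpha]$, $(w_\alpha,w_1)$, or $[w_1,w^*]$. On these three intervals, \eqref{eq:k} and the identity $\frac1{1-p}-\frac\lambda m+\frac1{m\rho}=\frac{\lambda p^2}{(1-p)\rho}$ give
\[
F(y)=
\begin{cases}
\dfrac{\kappa\alpha y}m\Big\{\Big(\dfrac{y_0}y\Big)^m-1\Big\}-\dfrac{\alpha^{1-p}}{\delta(1-p)}\Big\{\Big(\dfrac{y_0}y\Big)^\lambda-1\Big\},&\alpha^{-p}\le y\le y_0,\\[2.5ex]
\dfrac1{\delta\rho}\Big\{\dfrac{\lambda p^2}{1-p}\,y^{-\frac{1-p}p}-\dfrac{B(y^*)}m\,y^{-\lambda}\Big\},&1<y<\alpha^{-p},\\[2.5ex]
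\dfrac1\rho\Big(\dfrac1\delta-\dfrac{\kappa y^*}m\Big)\Big(\dfrac{y^*}y\Big)^\lambda+\dfrac1{\delta(1-p)}-\dfrac{\kappa y}m,&y^*\le y\le1.
\end{cases}
\]
Using \eqref{eq:k} in $w(\alpha^{-p})-w(y_0)$ and in $w(1)$ gives
\begin{align*}
w_\alpha&=\frac{\kappa\alpha}m\Big\{\ln\eta^*+\Big(\frac\lambda m-\frac1{(1-p)\eta^*}\Big)\big((\eta^*)^m-1\big)\Big\},\\
w_1&=\frac\kappa m\Big\{\ln y^*+p+\Big(\frac1{y^*}-\frac\lambda m\Big)\Big(1+\frac{(y^*)^m}\rho\Big)\Big\}.
\end{align*}
Lastly, \eqref{eq:constants} gives $y^*=\kappa p/(\rho w^*+\kappa p(1-p))$, which turns \eqref{eq:outside} into their expression for $V$ when $x>w^*z$. \qed
\end{remark}

\section{Properties of the optimal policy}\label{sec:prop}

The proof gives two facts beyond the theorem. The theorem does not rely on this section.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, let $x>0$. Almost surely, every optimal policy agrees with the feedback policy at almost every time before ruin, and its time of ruin is finite.
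\end{corollary}

\begin{proof}
For an optimal policy, \eqref{eq:upper} forces each of the three terms in \eqref{eq:D} to vanish on $[0,\tau)$. By Lemma \ref{lem:hjb}(ii), for almost every $t<\tau$ we have $X_t\le w^*Z_t$ and $(\pi_t,c_t)=(\pi^*,c^*)(X_t,Z_t)$. The inequality extends to all $t<\tau$ by right-continuity.

By Lemma \ref{lem:hjb}(i), $v(X_t,\cdot)$ is strictly decreasing on $[X_t/w^*,\infty)$. Hence $Z_0=z\vee(x/w^*)$, $Z$ has no later jumps, and $dZ$ is carried by $\{X=w^*Z\}$. Skorokhod's lemma, recalled in Section \ref{app:lower}, shows that $(X,Z)$ solves \eqref{eq:loop}. It therefore equals $(X^*,Z^*)$, whose time of ruin is finite by Lemma \ref{lem:loop}.
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app}

Write $v$ for the function that \eqref{eq:inside} and \eqref{eq:outside} claim to be $V$. If $x=0$, then $\tau=0$ and $V=0$, in agreement with $F(y_0)=0$. From now on, $x>0$.

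\subsection{Showing that $v\ge V$}

Set
\[
\mathcal L^{\pi,c}v=\tfrac12\sigma^2\pi^2v_{xx}+(\mu\pi-c)v_x+u(c)-\delta v.
\]

\begin{lemma}\label{lem:hjb}
On $(0,\infty)\times[0,\infty)$, the function $v$ is positive and $C^2$, and
\begin{enumerate}
\item[(i)] $v_z\le0$, with equality exactly when $x\ge w^*z$;
\item[(ii)] $\mathcal L^{\pi,c}v\le0$ for $\pi\in\mathbb R$ and $\alpha z\le c\le z$, with equality exactly when $x\le w^*z$ and $(\pi,c)=(\pi^*,c^*)(x,z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z>0$ we have $v(x,z)=z^{1-p}U(x/z)$, where $U=F\circ w^{-1}$ on $[0,w^*]$ and $U=y^*(w^*)^pu$ beyond. By \eqref{eq:ode}, $U'=y$ and $U''=-y/P(y)<0$ at the point $w(y)\in[0,w^*]$. By \eqref{eq:bc}, both pieces of $U$ have value $y^*w^*/(1-p)$, slope $y^*$, and second derivative $-py^*/w^*$ at $w^*$. Near $z=0$, $v$ does not depend on $z$. Thus $v$ is $C^2$. It is positive because $U(0)=0$ and $U'>0$.

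Suppose $x\le w^*z$. Then $v_z=z^{-p}\big((1-p)F-yw\big)$, and (i) follows from Proposition \ref{prop:FPw}. Since $v_x=z^{-p}y$ and $v_{xx}=-z^{-1-p}y/P$, the expression $\mathcal L^{\pi,c}v$ is strictly concave in $(\pi,c)$ and is maximized at $(\pi^*,c^*)$. By \eqref{eq:alg}, the maximum is
\[
z^{1-p}\big(yP/\kappa+u(\hat c)-y\hat c-\delta F\big)=0.
\]

Suppose $x>w^*z$, and let $\bar z=x/w^*>z$. Then $v_z=0$, and $v,v_x,v_{xx}$ take the same values at $(x,z)$ and $(x,\bar z)$. Since $v_x=y^*\bar z^{-p}<u'(\bar z)$, the map $c\mapsto u(c)-cv_x$ is strictly increasing on $[0,\bar z]$. For $c\le z$ we obtain $\mathcal L^{\pi,c}v(x,z)<\mathcal L^{\pi,\bar z}v(x,\bar z)\le0$.
\end{proof}

Take any admissible policy. For $t<\tau$, It\^o's formula gives
\begin{equation}\label{eq:ito}
e^{-\delta t}v(X_t,Z_t)+\int_0^te^{-\delta s}u(c_s)\,ds+D_t=v(x,z)+N_t,
\end{equation}
where $N_t=\int_0^te^{-\delta s}\sigma\pi_sv_x\,dW_s$ and, with $Z^{\mathrm c}$ the continuous part of $Z$,
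\begin{equation}\label{eq:D}
D_t=-\int_0^te^{-\delta s}\mathcal L^{\pi_s,c_s}v\,ds-\int_0^te^{-\delta s}v_z\,dZ^{\mathrm c}_s-\sum_{0\le s\le t}e^{-\delta s}\big(v(X_s,Z_s)-v(X_s,Z_{s-})\big).
\end{equation}
Since $\alpha Z_s\le c_s\le Z_s$, Lemma \ref{lem:hjb} shows that each of the three terms, with its sign, is non-negative and non-decreasing.

Let $\tau_n=n\wedge\inf\{t:X_t\le x/n\}$, so that $\tau_n<\tau$ and $\tau_n\uparrow\tau$. Stopped at $\tau_n$, the right side of \eqref{eq:ito} is a non-negative local martingale, so its expectation is at most $v(x,z)$. We drop the first term on the left and use monotone convergence to get
\begin{equation}\label{eq:upper}
\E\int_0^\tau e^{-\delta t}u(c_t)\,dt+\E[D_{\tau-}]\le v(x,z).
\end{equation}
In particular, $V\le v$.

\subsection{Showing that the feedback policy attains $v$}\label{app:lower}

We use Skorokhod's lemma \citep[Lemma 3.6.14]{KS} in the following form. Let $\xi$ be a continuous function and let $Z_0\ge\xi_0$. Then $Z_t=Z_0\vee\max_{s\le t}\xi_s$ is the unique continuous non-decreasing function starting at $Z_0$ such that $Z\ge\xi$ and $dZ$ is carried by $\{Z=\xi\}$.

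\begin{lemma}\label{lem:loop}
Let $Z_0=z\vee(x/w^*)$, $Y_0=Z_0^{-p}w^{-1}(x/Z_0)$, and $Y_t=Y_0\,e^{(\delta-\theta^2/2)t-\theta W_t}$. Up to ruin, the unique solution of \eqref{eq:loop} is
\begin{equation}\label{eq:explicit}
Z^*_t=Z_0\vee\max_{s\le t}\Big(\frac{y^*}{Y_s}\Big)^{1/p},\qquad X^*_t=Z^*_t\,w(R_t),\qquad\text{where } R_t=Y_t(Z^*_t)^p\ge y^*.
\end{equation}
Its time of ruin $\tau^*=\inf\{t:R_t=y_0\}$ is almost surely finite.
\end{lemma}

\begin{proof}
Change variables from $(X,Z)$ to $(L,Z)$ by $X=Zw(R)$ and $R=e^LZ^p$. This is a $C^2$ diffeomorphism of $\mathbb R\times(0,\infty)$, so it preserves continuous semimartingales in both directions. The initial condition becomes $L_0=\ln Y_0$.

The inequalities $Z\ge X/w^*$, $R\ge y^*$, and $Z\ge(y^*e^{-L})^{1/p}$ are equivalent, and so are the corresponding equalities. By Skorokhod's lemma, the second equation of \eqref{eq:loop} is thus equivalent to $Z_t=Z_0\vee\max_{s\le t}(y^*e^{-L_s})^{1/p}$. When it holds, It\^o's formula and \eqref{eq:ode} give
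\[
dX=-ZP\,dL+\tfrac12Z\,(mP-\kappa\hat c)\,d\langle L\rangle+(w-pP)\,dZ,
\]
with $P,\hat c,w$ evaluated at $R$. The last term vanishes by \eqref{eq:bc}, because $dZ$ is carried by $\{R=y^*\}$. The first equation of \eqref{eq:loop} reads
\[
dX=Z\,(\theta^2P-\hat c)\,dt+\theta ZP\,dW.
\]
As $P>0$, the two expressions can agree only if $d\langle L\rangle=\theta^2dt$. Using $\kappa\theta^2=2$ and $m\theta^2=2\delta+\theta^2$, we see that they agree if and only if $dL=(\delta-\theta^2/2)\,dt-\theta\,dW$, that is, $e^L=Y$. This proves both existence and uniqueness.

Finally, $R_{n+1}\ge R_nY_{n+1}/Y_n\ge y^*Y_{n+1}/Y_n$. The ratios $Y_{n+1}/Y_n$ are independent with a common lognormal law, so almost surely one of them exceeds $y_0/y^*$. Hence $\tau^*<\infty$.
\end{proof}

\noindent\textbf{Admissibility.} On $[0,\tau^*]$, the feedback policy is $\pi_t=\frac\mu{\sigma^2}Z^*_tP(R_t)>0$ and $c_t=Z^*_t\hat c(R_t)$. Both are continuous and adapted. For $t>\tau^*$, set $\pi_t=0$ and $c_t=c_{\tau^*}$, which does not affect the objective. Conditions (i) and (ii) of Section \ref{sec:setup} hold because $\tau^*<\infty$. Up to ruin, $\alpha Z^*_t\le c_t\le Z^*_t$. Moreover, $Z^*$ increases only when $R=y^*$, including a possible jump from $z$ at time $0$, and at those times $c=Z^*$. Thus $Z^*_t=z\vee\max_{s\le t}c_s$ up to ruin, and (iii) follows.

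\medskip
\noindent\textbf{Optimality.} For this policy, Lemma \ref{lem:hjb} gives $D\equiv0$, and \eqref{eq:ito} extends to $t=\tau^*$ by continuity. Let $q=(1-p)/p$. For $t\le\tau^*$ we have $R_t\in[y^*,y_0]$, and therefore
\[
(Z^*_t)^{1-p}=(R_t/Y_t)^q\le y_0^q\,Y_t^{-q}.
\]
It follows that $v=(Z^*_t)^{1-p}F(R_t)$ and $\sigma\pi_tv_x=\theta(Z^*_t)^{1-p}R_tP(R_t)$ both lie in $[0,KY_t^{-q}]$ for some constant $K$. Since $\E\int_0^tY_s^{-2q}\,ds<\infty$ for every $t$, the process $N$ stopped at $\tau^*$ is a martingale. Taking expectations in \eqref{eq:ito} at $t\wedge\tau^*$ and using $v(0,\cdot)=0$, we obtain
\[
0\le v(x,z)-\E\int_0^{t\wedge\tau^*}e^{-\delta s}u(c_s)\,ds\le Ke^{-\delta t}\,\E\big[Y_t^{-q}\big]=KY_0^{-q}\exp\Big(-\frac{\rho\,t}{\kappa p^2}\Big).
\]
The right side tends to $0$ as $t\to\infty$, because $\rho>0$. By monotone convergence, the feedback policy has value $v(x,z)$. Together with \eqref{eq:upper}, this shows that $V=v$ and that the policy is optimal. \qed

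\end{document}
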